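# Discrete GLSE Precoding over Multipath Channels: Matrix–Vector Limits and the Gain from Weak Echoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized least-square-error (GLSE) precoding over a finite alphabet is a combinatorial search. It is often approximated by iterations that multiply vectors by the channel matrices. This paper asks how the power-delay profile limits such precoders. We consider block precoding with $N$ antennas over perfectly known i.i.d. Rayleigh taps, with a finite symmetric alphabet and an optional limit on the number of active antennas. In the large-system limit, and for every non-increasing profile, we determine how many active antennas per user a precoder with $o(N)$ matrix–vector products needs to reach a given small distortion. The formula is explicit and tight up to a factor that depends only on the alphabet. A thresholding precoder of quadratic complexity attains it. For fixed $L$ and a large number $A$ of antennas per user, all available, $L$ equal taps allow this class a signal-to-distortion ratio of order $LA^2\log A$, whereas the best $L$-tap profile allows $(A^2\log A)^L$. On a sufficiently long geometric profile the distortion is exponentially small in $A$, and the precoder needs only a constant multiple, depending on the decay rate, of the antennas that exhaustive search needs.

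## I. Introduction

Large arrays become affordable when every antenna is driven by simple hardware. Coarse converters confine the transmit symbols to a finite alphabet, and a shortage of radio-frequency chains leaves part of the array idle. The GLSE precoders of Bereyhi, Sedaghat, Müller and Fischer [1] handle both restrictions by minimizing the distortion at the users over all permitted signals.

For on–off phase shift keying, [1] gives replica predictions and a rigorous counting bound. The bound leaves room for a distortion that falls exponentially with the number of antennas per user. These results describe the exact minimizer on a flat channel. Efficient implementation and joint precoding of a block are named in [1] as two directions for further work. This paper shows that the two are closely linked.

### A. Precoding over Dispersive Channels

Several algorithms are available for constrained precoding on frequency-selective channels [2]–[4]. For the exact minimizer, a spectral argument in [5] suggests that frequency selectivity does not change the performance. We ask a question that appears to be new: *how does the power-delay profile determine the distortion that an iterative precoder can reach?*

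The following sketch, which ignores logarithms, shows why the profile matters. With $A$ antennas per user, a transmit vector can push the error in its own sample down to about $1/A$. It gets no further, because each correction changes some symbols and thereby creates new error.

Now add an echo of power $A^{-2}$. The preceding transmit vector reaches the same sample through this echo. With a beamforming gain of $A$, it can cancel an error of power $1/A$. Its own quantization error arrives attenuated by $A^{-2}$ and can be suppressed by another factor $A$. The distortion drops to $A^{-3}$. An echo as strong as the direct path would gain only a constant factor.

### B. Connections to Discrepancy and Spatial Coupling

The flat binary problem is a relative of the symmetric binary perceptron. There, solutions of squared discrepancy $D$ exist once $A$ is of order $\log(1/D)$ [6], while the online algorithm of Bansal and Spencer uses $A$ of order $1/D$ [7]. Gamarnik, Kızıldağ, Perkins and Xu found a barrier for stable algorithms at the scale $1/(D\log(1/D))$ [8]; see [9] for related hardness results. Our formula returns this scale for one tap, and we claim no novelty for that case.

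Daniels et al. identified random convolutions with spatially coupled matrices in order to analyze signal recovery [10]. Designed coupling with a wide window closes computational gaps in compressed sensing [11], and there is evidence that it does so in lossy compression [12]. The successive encoder of [13] uses geometrically decaying powers and is the closest precedent for our achievability argument. These works do not give matching bounds for a prescribed profile.

### Contributions and Analytic Tools

We introduce an explicit function $\Lambda$ of the profile, the target distortion, the power control factor and the fraction of active antennas. In the model of Section II, a constant multiple of $\Lambda$ active antennas per user suffices for a quadratic-time precoder. For non-increasing profiles, a constant multiple is also necessary for every precoder that uses $o(N)$ matrix–vector products.

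The analysis uses Gaussian conditioning [14], orthogonal increments as in [15], and stagewise thresholding as in [16]. The query model follows [17]. The new elements are a schedule that passes errors from strong taps to weak ones, and a matching dual certificate that covers every order of processing the block.

### Notations

Logarithms are natural, $(\cdot)^{\mathsf H}$ is the conjugate transpose, and $\|\cdot\|_0$ counts non-zero entries. A standard Gaussian vector has i.i.d. $\mathcal{CN}(0,1)$ entries. The real Gaussian density and tail are $\varphi$ and $\mathrm Q$. Positive constants $c,C$ depend only on the alphabet and may change between lines. The relation $\asymp$ means equality up to such constants. "With high probability" means with probability tending to one as $N\to\infty$.

## II. Problem Formulation

A base station with $N$ antennas serves $K$ users over a channel with $L$ taps. It sends vectors $\mathbf x_\tau$ in the slots $\tau\in\mathbb T=\{2-L,\dots,B\}$. The users keep the samples $t=1,\dots,B$, so the overhead equals that of a cyclic prefix. The error in sample $t$ is

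$$
\mathbf e_t=\sum_{\ell=0}^{L-1}\mathbf H_\ell\mathbf x_{t-\ell}-\sqrt\rho\,\mathbf s_t .
$$

We assume the following.

(a) $\mathbf H_\ell=\sqrt{w_\ell}\,\mathbf G_\ell$, where the $\mathbf G_\ell$ are independent $K\times N$ matrices with i.i.d. $\mathcal{CN}(0,1/N)$ entries. The profile satisfies $w_\ell>0$ and $\sum_\ell w_\ell=1$.

(b) The data vectors $\mathbf s_t$ are independent standard Gaussian vectors, independent of the channel. The power control factor satisfies $\rho\ge1$.

(c) The alphabet $\mathbb X$ is a finite subset of the closed unit disc and contains $\pm1$. After scaling and rotation, this covers every finite symmetric constellation other than $\{0\}$.

(d) A vector $\mathbf x$ is *admissible* if $\sqrt\eta\,\mathbf x\in\mathbb X^N$ and $\|\mathbf x\|_0\le\eta N$. Here $\eta\in(0,1]$, and $\eta=1$ if $0\notin\mathbb X$. In particular, $\|\mathbf x\|^2\le N$.

(e) $N\to\infty$ with $K/N\to\alpha\in(0,\infty)$. All other parameters are fixed, and $B\ge L$.

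The number of active antennas available per user is $A=\eta/\alpha$.

### A. Performance Measures

The distortion of a block is

$$
\mathcal D=\frac1{KB}\sum_{t=1}^B\|\mathbf e_t\|^2 .
$$

Minimizing $\mathcal D$ over admissible blocks is block-wise GLSE precoding, with the $\ell_0$ penalty of [1] replaced by the constraint it is meant to enforce.

**Definition 1 (Matrix–vector precoder).** A matrix–vector precoder knows the data and all parameters, may randomize, and has unlimited computing power. It accesses the channel only through $o(N)$ adaptively chosen products $\mathbf G_\ell\mathbf p$ or $\mathbf G_\ell^{\mathsf H}\mathbf y$.

Gradient projection and approximate message passing with $o(N)$ iterations are examples.

**Definition 2 (Attainable distortion).** Let $0<D\le1/8$. A precoder attains $D$ if, with high probability, its output is admissible and $\mathcal D\le D$.

### B. Parameters of the Profile

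Define

$$
h=\log\frac e\eta,\qquad \kappa(v)=v\log\frac e{\eta v},\qquad \psi(R)=\frac1{\kappa(1/R)}=\frac R{h+\log R},
$$

for $0<v\le1$ and $R\ge1$, with $\psi(\infty)=\infty$. The function $\kappa$ increases from $0$ to $h$. The function $\psi$ is strictly increasing, $\psi(R)/R$ is decreasing, and

$$
\sqrt R/2\le h\,\psi(R)\le R. \tag{1}
$$

Let $W_\ell=\sum_{i\ge\ell}w_i$, so that $W_0=1$ and $W_L=0$. Put $R_\ell=W_\ell/W_{\ell+1}$.

**Definition 3 (Dominant taps).** Tap $\ell$ is dominant if $W_\ell>D$ and $R_\ell\ge2$. Its difficulty is

$$
\sigma_\ell=\min\left\{\sqrt{\psi(R_\ell)/h},\ \psi(W_\ell/D)\right\}. \tag{2}
$$

Let $\sigma_{(1)}\ge\dots\ge\sigma_{(n)}$ be the difficulties of the dominant taps, and set

$$
\Lambda_0=\frac{\rho+\log(1/D)}h,\qquad
\Lambda_1=\Big(\sum_{k=1}^n k\,\sigma_{(k)}^2\Big)^{1/2},\qquad
\Lambda=\Lambda_0+\Lambda_1 . \tag{3}
$$

Each dominant tap at least halves $W_\ell$. Hence

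$$
n\le1+\log_2(1/D)\le2h\Lambda_0 . \tag{4}
$$

## III. The Antenna Requirement

We begin with a bound that applies to every precoder, including exhaustive search. It is a block version of the counting bound in [1, Lemma 2].

**Proposition 1.** Under (a)–(e), if $A\le c\Lambda_0$, then with high probability no admissible block has $\mathcal D\le D$.

*Proof.* See the Appendix.

The next two propositions form the main result.

**Proposition 2 (Achievability).** Under (a)–(e), for any profile, if $A\ge C\Lambda$, then the precoder of Section V-C attains $D$. It uses $O(L\log(h\Lambda))$ matrix–vector products per slot and $O(N^2)$ arithmetic operations in total.

**Proposition 3 (Converse).** Assume (a)–(e) and $w_0\ge\dots\ge w_{L-1}$. If $A\le c\Lambda$, then for every matrix–vector precoder the probability of producing an admissible block with $\mathcal D\le D$ tends to zero. For an arbitrary profile, the same holds with $\Lambda$ computed from the profile sorted in non-increasing order.

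*Proof.* Both propositions are proved in Section V.

### Discussion of the Results

For non-increasing profiles, the requirement is therefore

$$
A\asymp\frac{\rho+\log(1/D)}{\log(e/\eta)}+\Big(\sum_k k\,\sigma_{(k)}^2\Big)^{1/2},
$$

with constants independent of $L$, $B$, the profile, $\rho$, $D$ and $\eta$.

The second term comes from steep drops in the remaining channel power. In (2), the first entry is the cost of handing a tap's error over to later taps. The second is the cost of suppressing that error to the level $D$ without help. The weight $k$ appears because all dominant taps share the same refinement stages of a transmit vector.

**Remark 1.** Proposition 3 does not cover algorithms that read the whole channel, such as lattice reduction or full sweeps of coordinate descent. We do not determine the exhaustive-search requirement when $\Lambda_1\gg\Lambda_0$. For non-monotone profiles, the two bounds need not agree.

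## IV. Applications

Let $\mathsf{SDR}$ be the supremum of $\rho/D$ over the pairs with $\rho\ge1$ and $D\le1/8$ that matrix–vector precoders attain. Define

$$
\Theta=A^2\log\frac e\eta\,\log\frac{eA}\eta .
$$

For $\eta=1$, this is of order $A^2\log A$. From (1) and $R=\psi(R)(h+\log R)$, we have

$$
\psi^{-1}(Y)\asymp Y\log(eY/\eta),\qquad Y\ge1. \tag{5}
$$

### A. Geometric Profiles

**Corollary 1.** Let $w_\ell\propto r^\ell$ with $0<r<1$, and let $L$ be so large that $w_{L-1}\le D$. Then $D$ is attained in quadratic time if $A\ge Cr^{-1/2}\Lambda_0$. No precoder attains it if $A\le c\Lambda_0$.

*Proof.* Every tap with $W_\ell>D$ has a successor, so $R_\ell\le1+1/r$. By (1) and (4), $\Lambda_1\le n\sqrt{2/r}\,/h\le Cr^{-1/2}\Lambda_0$. Apply Propositions 1 and 2. ∎

For fixed $r$ and $\rho$, the distortion thus falls as $\exp\{-\text{const}\cdot A\log(e/\eta)\}$, and a number of taps of order $\log(1/D)$ suffices. The decay need not be slow. The factor $\log(e/\eta)$ in the exponent is the benefit of symbol-level antenna selection.

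### B. Equal-Power Taps

**Corollary 2.** If $w_\ell=1/L$ and $A\ge C\log(2L)$, then $\mathsf{SDR}\asymp L\Theta$.

*Proof.* Only the last two taps can be dominant, and their ratios are $2$ and $\infty$. Therefore

$$
\Lambda\asymp\Lambda_0+\psi\big(1/(LD)\big)\,\mathbb 1\{LD<1\}.
$$

Proposition 3 and (5) force $\rho\le CAh$ and $1/D\le CLA\log(eA/\eta)$. Conversely, take $\rho$ and $1/D$ equal to small constant multiples of $Ah$ and $LA\log(eA/\eta)$. The assumption on $A$ makes $\log(1/D)$ a small multiple of $Ah$, so Proposition 2 applies. ∎

### C. The Best Profile with $L$ Taps

**Corollary 3.** Fix $L$. For $A\ge C_L$, the supremum of $\mathsf{SDR}$ over all $L$-tap profiles lies between $c_L\Theta^L$ and $C_L\Theta^L$. The constants depend only on $L$ and $\mathbb X$.

*Proof.* For the upper bound, sort the profile and let $\ell^*$ be the last tap with $W_\ell>D$. Proposition 3 gives $\rho\le CAh$ and $\sigma_\ell\le CA$ for all dominant taps.

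For $\ell<\ell^*$, we have $W_\ell/D>R_\ell$, so the minimum in (2) is the first entry. By (5), $R_\ell\le C\Theta$. This bound is trivial for non-dominant taps.

At $\ell^*$ there are two possibilities. One is $W_{\ell^*}/D\le CA\log(eA/\eta)$. The other is $W_{\ell^*}/D\le R_{\ell^*}\le C\Theta$, which requires $\ell^*\le L-2$. In both cases, multiplying the bounds gives $\rho/D\le(C\Theta)^L$.

For the lower bound, choose

$$
W_\ell=\big[\psi^{-1}(\varepsilon^2A^2h)\big]^{-\ell}\ \ (\ell<L),\qquad D=\frac{W_{L-1}}{\psi^{-1}(\varepsilon A)},\qquad \rho=\varepsilon Ah .
$$

Every difficulty is at most $\varepsilon A$, so $\Lambda\le(L+2)\varepsilon A$ for large $A$. Proposition 2 applies when $\varepsilon$ is small in terms of $L$. By (5), $\rho/D\ge c_L\Theta^L$. ∎

Each suitably weak echo thus multiplies the ratio by a factor of order $\Theta$, while a second tap of equal power changes it only by a constant.

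## V. Large-System Analysis

We use two standard facts [18]. A $K\times m$ standard Gaussian matrix has expected norm $O(\sqrt K+\sqrt m)$, and if $m=o(K)$, all its singular values are $\sqrt K(1+o(1))$ with high probability. The unit ball of $\mathbb C^k$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^{2k}$ for $\varepsilon\le1$.

### A. Probing a Gaussian Matrix

Let $\mathbf G$ be one of the matrices $\mathbf G_\ell$, probed in a fixed pattern of right and left steps. A right step $i$ reveals $\mathbf G\mathbf p_i$, and a left step reveals $\mathbf G^{\mathsf H}\mathbf y_i$. Each probe is a unit vector orthogonal to the earlier probes on its side. It is determined by the history, meaning earlier answers and randomness independent of $\mathbf G$.

Let $\Pi_i$ and $\Pi_i'$ project onto the spans of the right and left probes used before step $i$. With a fresh standard Gaussian vector $\mathbf n_i$, define for right and left steps, respectively,

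$$
\boldsymbol\xi_i=\sqrt N(\mathbf I-\Pi_i')\mathbf G\mathbf p_i+\Pi_i'\mathbf n_i,\qquad
\boldsymbol\zeta_i=\sqrt N(\mathbf I-\Pi_i)\mathbf G^{\mathsf H}\mathbf y_i+\Pi_i\mathbf n_i .
$$

**Lemma 1.** Each $\boldsymbol\xi_i$ and $\boldsymbol\zeta_i$ is standard Gaussian and independent of the preceding history. For every $\mathbf x$ in the span of the right probes,

$$
\mathbf G\mathbf x=\sum_{i\ \mathrm{right}}\frac{\mathbf p_i^{\mathsf H}\mathbf x}{\sqrt N}(\mathbf I-\Pi_i')\boldsymbol\xi_i
+\sum_{i\ \mathrm{left}}\frac{\boldsymbol\zeta_i^{\mathsf H}(\mathbf I-\Pi_i)\mathbf x}{\sqrt N}\,\mathbf y_i . \tag{6}
$$

*Proof.* Given the history, $(\mathbf I-\Pi_i')\mathbf G(\mathbf I-\Pi_i)$ is distributed as the same compression of an independent copy of $\mathbf G$. This follows by induction, since each step reveals one column or row of that block in an orthonormal basis fixed by the history. The first claim follows.

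For (6), expand $\mathbf x$ in the right probes and split each $\mathbf G\mathbf p_i$ with $\Pi_i'$. The parts $(\mathbf I-\Pi_i')\mathbf G\mathbf p_i$ give the first sum. In the remaining parts, a left probe $\mathbf y_i$ collects the contributions of all later right probes. Its coefficient is therefore $\mathbf y_i^{\mathsf H}\mathbf G(\mathbf I-\Pi_i)\mathbf x$, which gives the second sum. ∎

The lemma applies to all taps at once, because the other taps count as independent randomness.

### B. Refinement Depths

Write $R_{(k)}$ and $W_{(k)}$ for the parameters of the tap with difficulty $\sigma_{(k)}$. Given $a\ge2\Lambda_0$, define

$$
\kappa(v_k)=\frac ka,\qquad f_k=\frac{k\,h\,\sigma_{(k)}^2}a,\qquad k=1,\dots,n. \tag{7}
$$

By (4), the depths $v_k\in(0,1]$ exist. They increase with $k$, and $\psi(1/v_k)=a/k$. Moreover,

$$
\sum_kf_k=\frac{h\Lambda_1^2}a,\qquad \#\{k:v_k\le v\}\le a\kappa(v). \tag{8}
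$$

**Lemma 2.**

1. $f_k\le\max\{1,v_kR_{(k)}\}$ for all $k$.
2. If also $a\ge2\Lambda_1$, then $v_kR_{(k)}\le4f_k$ for all $k$ with at most one exception. An exceptional tap satisfies $v_kW_{(k)}\le D$.

*Proof.* Drop the indices. By (2), $f\le\psi(R)/\psi(1/v)$. Part 1 follows because $\psi$ increases and $\psi(R)/R$ decreases.

For part 2, the ordering gives $k^2\sigma_{(k)}^2/2\le\Lambda_1^2$. Hence $\sigma\le a/k=\psi(1/v)$.

Suppose first that $\sigma^2=\psi(R)/h$. By (1),

$$
\sqrt R/2\le h\psi(R)\le\big(h\psi(1/v)\big)^2\le v^{-2},
$$

so $R\le4v^{-4}$. Consequently,

$$
\frac{vR}f=\frac{h+\log R}{h+\log(1/v)}\le4 .
$$

Otherwise, $\sigma=\psi(W/D)<\sqrt{\psi(R)/h}\le\psi(R)$. Then $W_{\ell+1}<D<W_\ell$, which holds for at most one tap. Finally, $\psi(W/D)\le\psi(1/v)$ gives $vW\le D$. ∎

### C. Proof of Proposition 2

**Schedule.** Take $a=2\Lambda$ in (7). For the dominant tap $\ell$ of rank $k$, let $I_\ell$ be the least non-negative integer with $4^{-I_\ell}\le v_k$. For other taps, put $I_\ell=0$. Let $I=\max_\ell I_\ell$. By (1), $1/v_1\le(2ah)^2$, so $I=O(\log(h\Lambda))$.

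Let $\mathbb H$ consist of an artificial index $-1$ and all taps with $W_\ell>D$, except the exceptional tap of Lemma 2. Errors indexed by $\mathbb H$ will be handed over to later taps. Every $i\in\mathbb H$ has $W_{i+1}>0$.

**Scalar rule.** In every slot, each antenna independently draws a uniform sign $\varsigma$ and a label $j\ge0$, the latter with probability $2^{-j-1}$. Its rest symbol $x^0$ and step $\delta$ are

$$
(x^0,\delta)=(0,\eta^{-1/2})\ \text{ if }0\in\mathbb X,\qquad (x^0,\delta)=(-\varsigma,2)\ \text{ otherwise.}
$$

Put $\epsilon_j=\eta2^{-j}/8$. In stage $j\in\{0,\dots,I\}$, the antenna receives a fresh field $\phi\sim\mathcal{CN}(0,1)$. It moves to $x^0+\varsigma\delta$ if its label is $j$ and

$$
\sqrt2\,\varsigma\,\mathrm{Re}\,\phi>\mathrm Q^{-1}(\epsilon_j).
$$

The probability of moving is at most $\eta/12$, so the output is admissible with high probability.

The final symbol is $m+\sum_{j=0}^I\Delta_j$. Here $m$ is its conditional mean given the sign and the label, and

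$$
\Delta_j=\varsigma\delta\,\mathbb 1\{\text{label}=j\}\,\big(\mathbb 1\{\text{moves}\}-\epsilon_j\big).
$$

These variables have mean zero and are pairwise uncorrelated. Put $d_{-1}=\mathbb E|m|^2\in(0,1]$. Since $1/\eta\le\delta^2\le4/\eta$,

$$
d_j:=\mathbb E|\Delta_j|^2\le4^{-j-1},\qquad
\gamma_j:=\mathbb E[\bar\phi\Delta_j]=\frac{2^{-j-1}\delta}{\sqrt2}\,\varphi\big(\mathrm Q^{-1}(\epsilon_j)\big).
$$

The bound $\varphi(\mathrm Q^{-1}(\epsilon))\ge c\,\epsilon\sqrt{\log(1/\epsilon)}$ for $\epsilon\le1/8$ gives

$$
\gamma_j^2\ge c\,\eta\,4^{-j}\kappa(4^{-j}). \tag{9}
$$

**The precoder.** To *feed* a vector to a tap means to orthonormalize it against the earlier probes of that tap and side, probe with the result, and record the Gaussian vector of Lemma 1. If the orthogonalized vector is zero, any permitted probe is used.

First feed every mean vector $\mathbf m_\tau$ to every tap from the right, obtaining $\boldsymbol\xi_{\tau,-1,\ell}$. Then process the slots backwards, $\tau=B,\dots,2-L$, each in stages $j=0,\dots,I$. Stage $j$ will produce a vector $\boldsymbol\xi_{\tau,j,\ell}$ for every tap. Define the initial error and the leftover errors of sample $t$ by

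$$
\mathbf z_{t,-1}=\sum_\ell\sqrt{w_\ell d_{-1}}\,\boldsymbol\xi_{t-\ell,-1,\ell}-\sqrt\rho\,\mathbf s_t,\qquad
\mathbf z_{t,i}=\sum_{j=I_i}^I\sqrt{w_id_j}\,\boldsymbol\xi_{t-i,j,i}\quad(i\ge0).
$$

Their variances per entry satisfy $n_{-1}\le\rho+1$ and $n_i\le w_i4^{-I_i}/3$.

Stage $j$ of slot $\tau$ has three steps.

1. For each tap with $1\le\tau+\ell\le B$ and $j\le I_\ell$, form the request

$$
\mathbf u_{\tau,0,\ell}=w_\ell\sum_{i\in\mathbb H,\ i<\ell}\frac{\mathbf z_{\tau+\ell,i}}{W_{i+1}},\qquad
\mathbf u_{\tau,j,\ell}=\sqrt{w_\ell d_{j-1}}\,\boldsymbol\xi_{\tau,j-1,\ell}\quad(j\ge1).
$$

   The backward order ensures that these vectors are already known. Feed the request to tap $\ell$ from the left, obtaining $\boldsymbol\zeta_{\tau,j,\ell}$.

2. Let $U_{j,\ell}$ be the variance per entry of the request. Put $\theta_{j,\ell}=\sqrt{\alpha U_{j,\ell}/(w_\ell\gamma_j^2)}$, and form the field

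$$
\boldsymbol\phi=-\sum_\ell\theta_{j,\ell}\,\boldsymbol\zeta_{\tau,j,\ell}+\Big(1-\sum_\ell\theta_{j,\ell}^2\Big)^{1/2}\mathbf n .
$$

   The sums run over the requests made, and $\mathbf n$ is a fresh standard Gaussian vector.

3. Apply the scalar rule. Feed $\boldsymbol\Delta_{\tau,j}$ to every tap from the right, obtaining $\boldsymbol\xi_{\tau,j,\ell}$.

This takes at most $L(2I+3)$ products per slot. The remaining work is $O(N)$.

**The fields are well defined.** We must check that $\sum_\ell\theta_{j,\ell}^2\le1$.

For $j\ge1$, a tap takes part only if its depth is below $4^{1-j}$. By (8), (9) and $\kappa(4v)\le4\kappa(v)$,

$$
\sum_\ell\theta_{j,\ell}^2\le a\kappa(4^{1-j})\,\frac{\alpha d_{j-1}}{\gamma_j^2}\le\frac{Ca}A .
$$

For $j=0$, the identity $\sum_{\ell>i}w_\ell=W_{i+1}$ gives

$$
\sum_\ell\theta_{0,\ell}^2\le\frac\alpha{\gamma_0^2}\sum_{i\in\mathbb H}\frac{n_i}{W_{i+1}} .
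$$

The index $-1$ contributes at most $\rho+1$ to the last sum. A non-dominant tap contributes at most $R_i-1\le2\log R_i$, and these terms total at most $2\log(2/D)$. The dominant tap of rank $k$ contributes at most $v_kR_{(k)}\le4f_k$. By (8), the sum is at most $Ch\Lambda$. Since $\gamma_0^2\ge c\eta h$, we obtain $\sum_\ell\theta_{0,\ell}^2\le C\Lambda/A$.

Both bounds are at most one when $A\ge C\Lambda$.

**Distortion.** By Lemma 1, all recorded vectors are independent and standard Gaussian. Hence the fields are fresh standard Gaussian vectors, as the scalar rule requires, and all quantities have i.i.d. entries across antennas or across users.

The vectors fed from the right are uncorrelated. The requests fed to a given tap are built from disjoint sets of independent Gaussian vectors. By the law of large numbers, orthonormalization changes each of these directions by $o(1)$.

The vector $\boldsymbol\zeta_{\tau,j,\ell}$ is correlated only with $\boldsymbol\Delta_{\tau,j}$, and

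$$
\frac1N\boldsymbol\zeta_{\tau,j,\ell}^{\mathsf H}\boldsymbol\Delta_{\tau,j}\to-\theta_{j,\ell}\gamma_j,\qquad
\frac1N\|\mathbf u_{\tau,j,\ell}\|^2\to\alpha U_{j,\ell}.
$$

The number of probes is bounded, so $\|\Pi_i'\boldsymbol\xi_i\|$ is bounded in probability. Thus (6) gives, up to errors of norm $o(\sqrt N)$ in probability,

$$
\mathbf H_\ell\mathbf m_\tau=\sqrt{w_\ell d_{-1}}\,\boldsymbol\xi_{\tau,-1,\ell},\qquad
\mathbf H_\ell\boldsymbol\Delta_{\tau,j}=\sqrt{w_\ell d_j}\,\boldsymbol\xi_{\tau,j,\ell}-\mathbf u_{\tau,j,\ell},
$$

where a request that was not made counts as zero.

Sum these identities for sample $t$. The requests with $j\ge1$ cancel the noise of stages $0,\dots,I_\ell-1$. The requests with $j=0$ cancel every $\mathbf z_{t,i}$ with $i\in\mathbb H$, because $\sum_{\ell>i}w_\ell/W_{i+1}=1$. Therefore

$$
\mathbf e_t=\sum_{i\notin\mathbb H}\mathbf z_{t,i}+o(\sqrt N).
$$

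The taps with $W_i\le D$ contribute a total variance of at most $D/3$. By Lemma 2, the exceptional tap contributes at most $D/3$. So $\mathcal D$ converges in probability to a number not exceeding $2D/3$. ∎

### D. Proof of Proposition 3

The proof compares the correction that a slot can supply with the correction that a sample needs. The actual delays play no role, so we number the taps in non-increasing order of power. For an unsorted profile, $t-\ell$ below stands for the slot that reaches sample $t$ through tap $\ell$.

**Reduction.** We may orthonormalize the precoder's queries, apply each to all taps, and insert extra queries. This only increases its information. We also append its output vectors as right queries.

There are then $J=o(N)$ rounds. Round $j$ consists of a right probe $\mathbf p_j$ followed by a left probe $\mathbf y_j$, and yields $\boldsymbol\xi_{j,\ell}$ and $\boldsymbol\zeta_{j,\ell}$. Let $\mathbf P_j$ project onto the span of $\mathbf p_1,\dots,\mathbf p_j$, with $\mathbf P_0=\mathbf 0$. Define

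$$
c_j(\mathbf x)=\frac{\mathbf p_j^{\mathsf H}\mathbf x}{\sqrt N},\qquad
r_{j,\ell}(\mathbf x)=\frac{\boldsymbol\zeta_{j,\ell}^{\mathsf H}(\mathbf I-\mathbf P_j)\mathbf x}N,\qquad
\nu_j(\mathbf x)=\max\Big\{D,\frac{\|(\mathbf I-\mathbf P_j)\mathbf x\|^2}N\Big\}.
$$

Thus $\nu_j$ measures the part of $\mathbf x$ not yet probed after round $j$.

**Lemma 3 (Supply).** With high probability, for all admissible $\mathbf x$ and all $v\in(0,1]$,

$$
\sum_{j:\ \nu_j(\mathbf x)\le v}\ \sum_\ell\frac{|r_{j,\ell}(\mathbf x)|^2}{\nu_j(\mathbf x)}\le C\eta\,\kappa(v). \tag{10}
$$

*Proof.* Fix a round $k$ and a dyadic number $v\in[D,1]$. Condition on the history before the left step of round $k$. Let $\mathcal S$ be the set of admissible vectors with $\nu_k\le v$.

The ball of radius $\sqrt N$ in the range of $\mathbf P_k$ has a $\sqrt{vN}$-net of size $e^{o(N)}$. Every member of $\mathcal S$ lies within $2\sqrt{vN}$ of a net point. Distinct symbols differ by at least $c/\sqrt\eta$, so two members near the same net point differ in at most $C\eta vN$ entries.

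For $p\le1$, at most $\exp\{pN\log(e|\mathbb X|/p)\}$ words differ from a given word in at most $pN$ entries. Hence

$$
\log|\mathcal S|\le C\eta\kappa(v)N+o(N).
$$

Fix $\mathbf x\in\mathcal S$. For $j\ge k$, the variable $Nr_{j,\ell}(\mathbf x)$ is conditionally centered Gaussian with variance at most $vN$. Iterated conditioning gives

$$
\mathbb E\exp\Big\{\frac N{2v}\sum_{j\ge k}\sum_\ell|r_{j,\ell}(\mathbf x)|^2\Big\}\le2^{JL}=e^{o(N)}.
$$

By Markov's inequality and a union bound over $\mathcal S$,

$$
\sum_{j\ge k}\sum_\ell|r_{j,\ell}(\mathbf x)|^2\le C\eta v\kappa(v)\qquad\text{for all }\mathbf x\in\mathcal S,
$$

except with probability at most $e^{-\eta vN}$. This holds simultaneously for all $k$ and the finitely many dyadic $v$, with high probability.

The sequence $\nu_j(\mathbf x)$ is non-increasing. So the rounds with $\nu_j\in(v/2,v]$ contribute at most $C\eta\kappa(v)$ to (10). Sum over the dyadic ranges, using $\kappa(2^{-i}v)\le(1+i)2^{-i}\kappa(v)$. ∎

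For a sample $t$ of an admissible output, define

$$
q_j=\frac1N\sum_\ell w_\ell\|(\mathbf I-\mathbf P_j)\mathbf x_{t-\ell}\|^2,\qquad
b_j=\sum_\ell\sqrt{w_\ell}\,r_{j,\ell}(\mathbf x_{t-\ell}),
$$

and put $q_{-1}=\rho+q_0$. The sequence $q_j$ is non-increasing, with $q_{-1}\ge1$ and $q_J=0$.

**Lemma 4 (Demand).** With high probability, every sample with $\|\mathbf e_t\|^2\le2KD$ satisfies

$$
\sum_{j\ge1:\ q_j\le q}|b_j|^2\ge\frac{\alpha q}5\qquad\text{for all }q\in[8D,1]. \tag{11}
$$

*Proof.* Let $\mathbf T_\ell$ have entries $\mathbf y_i^{\mathsf H}\boldsymbol\xi_{j,\ell}$ for $i<j$, and zeros elsewhere. By Lemma 1, its entries above the diagonal are i.i.d. standard Gaussian. Filling the other positions with independent centered Gaussians can only increase the expected norm. Hence $\|\mathbf T_\ell\|=o(\sqrt N)$ with high probability.

Also, the Gram matrix of all $\boldsymbol\xi_{j,\ell}$ and $\mathbf s_t$ is $K(\mathbf I+o(1))$ in operator norm. By Lemma 3, $\sum_j|b_j|^2=O(1)$. We work on these events, on which all errors below are uniform.

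Put $\mathbf z_0=-\sqrt\rho\,\mathbf s_t$ and $\mathbf z_j=\sum_\ell\sqrt{w_\ell}\,c_j(\mathbf x_{t-\ell})\boldsymbol\xi_{j,\ell}$. Since $\sum_j|c_j|^2\le1$, identity (6) and the bound on $\mathbf T_\ell$ give

$$
\mathbf e_t=\sum_{j\ge0}\mathbf z_j+\sqrt N\sum_{j\ge1}b_j\mathbf y_j+o(\sqrt N).
$$

Let $k\ge0$ be the first index with $q_k\le q$, so that $q_{k-1}\ge q$. Put $\mathbf Z=\sum_{j\ge k}\mathbf z_j$. Then

$$
\|\mathbf Z\|^2=Kq_{k-1}+o(N),\qquad \mathbf Z^{\mathsf H}\sum_{j<k}\mathbf z_j=o(N).
$$

The projection of $\mathbf Z$ onto $\mathbf y_1,\dots,\mathbf y_{k-1}$ involves only submatrices of the $\mathbf T_\ell$, so its norm is $o(\sqrt N)$.

Taking the inner product of $\mathbf e_t$ with $\mathbf Z/\|\mathbf Z\|$ now yields

$$
\Big(\sum_{j\ge\max(k,1)}|b_j|^2\Big)^{1/2}\ge\sqrt{\alpha q}-\sqrt{2\alpha D}-o(1)\ge\tfrac12\sqrt{\alpha q}-o(1).
$$

All indices in this sum have $q_j\le q$. ∎

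**The dual certificate.** Work on the events of Lemmas 3 and 4, and suppose that the output is admissible with $\mathcal D\le D$. We show that $\Lambda\le CA$.

By Proposition 1, we may assume $\Lambda_0\le C_0A$. Take $a=MA$ in (7), where the constant $M\ge2C_0$ will be chosen below. Define

$$
F_k=\max_{i\ge k}f_i,\qquad F_{n+1}=0,\qquad
\omega(\nu)=1+\sum_k(F_k-F_{k+1})\,\mathbb 1\{\nu\le v_k\}.
$$

The function $\omega$ is non-increasing and at least one, and $\omega(v_k)\ge f_k$.

The ordering of the difficulties gives $j\sigma_{(j)}^2\le2\sum_{i\ge j/2}\sigma_{(i)}^2$. It follows that $\sum_kF_k\le4\sum_kf_k$. Apply (10) at $v=1$ and at each $v_k$, where $\kappa(v_k)=k/a$. For every slot, this gives

$$
\sum_{j,\ell}\frac{\omega(\nu_j(\mathbf x_\tau))}{\nu_j(\mathbf x_\tau)}\,|r_{j,\ell}(\mathbf x_\tau)|^2
\le C\eta\Big(h+\frac1a\sum_kf_k\Big). \tag{12}
$$

Next define the non-decreasing function

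$$
\Gamma(q)=\sup\Big\{\sum_\ell\frac{w_\ell\nu_\ell}{\omega(\nu_\ell)}:\ \nu\in(0,1]^L,\ \sum_\ell w_\ell\nu_\ell\le q+D\Big\}.
$$

By the Cauchy–Schwarz inequality, every sample satisfies

$$
\frac{|b_j|^2}{\Gamma(q_j)}\le\sum_\ell\frac{\omega(\nu_j(\mathbf x_{t-\ell}))}{\nu_j(\mathbf x_{t-\ell})}\,|r_{j,\ell}(\mathbf x_{t-\ell})|^2 . \tag{13}
$$

**Test levels.** Let $\mathbb K$ be the set of ranks with $f_k\ge32$ and $v_kW_{(k)}\ge32D$. For $k\in\mathbb K$, put

$$
\lambda_k=v_kW_{(k)}/4\in[8D,1].
$$

Lemma 2 gives $v_kR_{(k)}\ge f_k\ge32$. If $\ell$ is the tap of rank $k$, the level of any later tap is thus at most $W_{\ell+1}/4\le\lambda_k/32$. So the levels are separated by factors of at least two.

To bound $\Gamma(\lambda_k)$, consider any feasible $\nu$. A tap $i\le\ell$ has $w_i\ge w_\ell\ge W_\ell/2$, and hence $\nu_i\le2\lambda_k/w_i\le v_k$. These taps contribute at most $2\lambda_k/f_k$ in total. The later taps contribute at most

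$$
W_{\ell+1}=\frac{4\lambda_k}{v_kR_{(k)}}\le\frac{4\lambda_k}{f_k}.
$$

Therefore

$$
\Gamma(\lambda_k)\le6\lambda_k/f_k . \tag{14}
$$

List the levels as $\lambda^{(1)}>\dots>\lambda^{(m)}$. Put $g_i=1/\Gamma(\lambda^{(i)})$, with $g_0=0$ and $\lambda^{(m+1)}=0$. The $g_i$ are non-decreasing, and

$$
\frac1{\Gamma(q)}\ge\sum_i(g_i-g_{i-1})\,\mathbb 1\{q\le\lambda^{(i)}\}.
$$

For a sample with $\|\mathbf e_t\|^2\le2KD$, inequalities (11) and (14) and summation by parts give

$$
\sum_j\frac{|b_j|^2}{\Gamma(q_j)}
\ge\frac\alpha5\sum_ig_i\big(\lambda^{(i)}-\lambda^{(i+1)}\big)
\ge\frac\alpha{60}\sum_{k\in\mathbb K}f_k . \tag{15}
$$

At least $B/2$ samples qualify. There are at most $2B$ slots, and each pair of a slot and a tap belongs to at most one sample. Summing (13) and using (12) and (15), we obtain

$$
\sum_{k\in\mathbb K}f_k\le C_1A\Big(h+\frac1a\sum_kf_k\Big), \tag{16}
$$

where $C_1$ does not depend on $M$.

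**The remaining ranks.** The ranks with $f_k<32$ contribute at most $32n\le32ah$ to $\sum_kf_k$.

Any other rank outside $\mathbb K$ has $v_kR_{(k)}\ge32$ and $v_kW_{(k)}<32D$. Its tap satisfies $W_{\ell+1}<D<W_\ell$, so there is at most one such rank. For it,

$$
\sigma_{(k)}\le\psi(32/v_k)\le32a/k,
$$

and hence $f_k\le1024\,ah$.

Choose $M=2\max\{C_0,C_1\}$. Adding these contributions to (16) gives

$$
\sum_kf_k\le\tfrac12\sum_kf_k+Cah .
$$

By (8), $\Lambda_1^2\le Ca^2$. Thus $\Lambda\le CA$, which contradicts $A\le c\Lambda$ for small $c$. ∎

## VI. Conclusion

For non-increasing profiles on i.i.d. Rayleigh channels, we have determined the large-system antenna requirement of finite-alphabet matrix–vector precoders up to a constant factor. The requirement is governed by the drops in the remaining channel power. A sufficiently long geometric profile lets a simple backward sweep match exhaustive GLSE precoding to within a constant factor in antennas. Equal taps raise the signal-to-distortion ratio only in proportion to their number.

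The constants have not been optimized, and no finite-size guarantee is claimed. The gains also rely on exact knowledge of very weak taps, and they matter only while the distortion exceeds the thermal noise. Sharp constants, non-monotone profiles and channel estimation errors remain open.

## Appendix: Proof of Proposition 1

There are at most $\exp\{C\eta hNB\}$ admissible blocks, because $|\mathbb T|\le2B$.

Fix a block and the channel. Bounding the Gaussian density of the data by its maximum and multiplying by the volume of a ball gives

$$
\Pr\{\mathcal D\le D\}\le(eD/\rho)^{KB}.
$$

Since $\rho\ge1$ and $D\le1/8$, we have $\log(\rho/(eD))\ge\frac12\log(1/D)$. By the union bound, with high probability no block succeeds unless $\log(1/D)\le CAh$.

Next, condition on the data and put

$$
S(\mathbf x)=\sum_t\mathbf s_t^{\mathsf H}\sum_\ell\mathbf H_\ell\mathbf x_{t-\ell}.
$$

For a fixed admissible block, this is a centered complex Gaussian variable. With high probability over the data, its variance satisfies

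$$
\frac1N\sum_\ell w_\ell\Big\|\sum_t\mathbf x_{t-\ell}\mathbf s_t^{\mathsf H}\Big\|_{\mathrm F}^2
\le B\,\big\|[\mathbf s_1,\dots,\mathbf s_B]\big\|^2\le2KB
$$

for all such blocks. A union bound gives $\max_{\mathbf x}|S(\mathbf x)|^2\le C\eta hKNB^2$ with high probability.

On the other hand, $\mathcal D\le1/8$ and the Cauchy–Schwarz inequality imply $|S(\mathbf x)|\ge\frac12\sqrt\rho\,KB$ with high probability. Success therefore also requires $\rho\le CAh$. Adding the two conditions gives $\Lambda_0\le CA$. ∎
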